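# Iteration in ReLo Needs Exponentially Large Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning about component-based software is most useful when it avoids unfolding a system into its state space. Reo describes such software by circuits of channels, and ReLo is a dynamic logic whose modalities consist of a data flow and a circuit. Grilo and Lopes added iteration to ReLo and proposed finitely many axiom schemata for it. This work determines how small complete axioms for iteration can be. We use the semantics in which the flow written in a modality is the one that fires and is updated at each iteration. We consider rules that are closed under substitution and preserve truth in each model.

We exhibit a circuit of $n+8$ FIFO channels and a valid formula about it, with $O(2^n)$ subformulae, whose derivation requires a rule with $\Omega(2^n/n^3)$ subformulae. This holds even if all sound iteration-free rules are granted and arbitrary auxiliary circuits may be used at unit cost. Hence no finite list of schemata is sound and complete, whatever its side conditions on flows and circuits. Conversely, over the iteration-free rules, axioms of size $2^{O(m)}$ suffice for circuits with $m$ channels.

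## 1 Introduction

Many software systems are assembled from existing components, and their correctness depends on how those components are coordinated. The language Reo [1] specifies coordination by joining channels into circuits. A circuit may have exponentially many configurations, so translating it into an automaton [2] can be costly.

ReLo [11] avoids this translation by placing circuits inside modalities. The formula $[t,\pi]\varphi$ says that $\varphi$ holds after the circuit $\pi$ fires on the data flow $t$, and $[t,\pi^\star]\varphi$ says the same of any number of firings. Grilo and Lopes give axiom schemata modelled on Propositional Dynamic Logic (PDL) and state soundness and completeness. Their schemata are short because the behaviour of circuits is left to side conditions. One may therefore hope that, with suitable side conditions, short axioms are enough.

This work shows that they are not. We measure a rule by its number of subformulae, so flows, circuits and side conditions cost nothing. For the semantics of Section 3 and the rules of Definition 4, we prove the following.

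- For circuits with $m$ channels, iteration has axioms of size $2^{O(m)}$ that are complete over the sound iteration-free rules (Theorem 1).
- The induction axiom of an explicit circuit of $n+8$ FIFOs has size $O(2^n)$. For some constant $\gamma>0$ and all large $n$, it does not follow from the sound iteration-free rules together with all sound rules of size at most $\gamma 2^n/n^3$ (Theorem 2).

Thus some rule must be almost as large as the circuit's reachable state space. No complexity assumption is used. In particular, the schemata of [11], read as having a fixed size, are not both sound and complete for this semantics, and no finite list of schemata can replace them.

The main difficulty is that a derivation may introduce other circuits, for instance to simulate the given one on part of its state space. We use a rigidity property of FIFOs to control all such circuits at once.

Section 2 reviews related work and Section 3 fixes the semantics. Section 4 proves both bounds, and Section 5 discusses what remains open.

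## 2 Related Work

The closest work is that of Grilo and Lopes [11], from which we take the logic. Modalities labelled by a configuration also occur in the dynamic logic for Petri nets of Benevides, Lopes and Haeusler [5]. For PDL itself, finitely many schemata are complete [12]. Our upper bound adapts PDL's induction axiom and is routine. Silva [14] gives complete axiomatizations for expressions denoting Reo automata, which concern behavioural equivalence. We know of no earlier lower bound for axiomatizations of ReLo.

Finite axiomatizability fails for other formalisms with iteration. Fernández-Duque [9] proves this for dynamic topological logic, and Batz et al. [4] for the quasiequations of an algebra of iterative constructions. Balbiani et al. [3] bound from below the size of modal formulae defining given frame properties. Closest in spirit is the theorem of Lifschitz and Razborov [13] that, under a complexity assumption, logic programs have no polynomial-size propositional equivalents over the same atoms. That theorem concerns definability, whereas ours concerns the individual rules in derivations of any length.

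Our proof borrows two familiar ideas. One is that local checks cannot distinguish one long cycle from two, as in Fagin's theorem on connectivity [8] and the gluing arguments of Göös and Suomela [10]. The other is that a subcube on which parity is constant is a single point. We also use de Bruijn sequences [6]. What is new is a circuit for which these ideas apply to every ReLo modality simultaneously.

## 3 Background

This section recalls ReLo and states how we read the points that [11] leaves informal.

### 3.1 Reo Programs

**Definition 1 (Flows and programs).** An *item* is $Ad$, meaning that port $A$ holds $d\in\{0,1\}$, or $AdB$, meaning that the buffer from $A$ to $B$ holds $d$. A *flow* is a finite nonempty set of items, with at most one for each port and each buffer.

A *program* is a finite set of channels between ports. A channel is a Sync, LossySync, FIFO, Transform, Filter, SyncDrain or AsyncDrain. Mergers and Replicators are pairs of Syncs. Counting the four functions and the four predicates on $\{0,1\}$, there are 13 kinds of channel.

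**Definition 2 (Firing).** Let $t$ be a flow and $\pi$ a program. A SyncDrain *blocks* its two ports if exactly one of them holds data, and an AsyncDrain does so if both hold data. A channel other than a drain is *enabled* if its source is not blocked. When $Ad\in t$, an enabled channel from $A$ to $B$ acts as follows:

- a Sync offers $Bd$;
- a Transform with function $g$ offers $Bg(d)$;
- a Filter offers $Bd$ if it accepts $d$, and nothing otherwise;
- a LossySync offers either $Bd$ or $Ad$;
- a FIFO offers $AdB$.

When $AdB\in t$, an enabled FIFO from $A$ to $B$ offers $Bd$. A *successor* of $t$ keeps exactly one offer at each port or buffer that receives any. We write $f(t,\pi)$ for the set of successors, with $f(t,\pi)=\emptyset$ if nothing is offered.

This is the relation $f_{ReLo}$ of [11, Definitions 5–7], with $\emptyset$ for its outcome $\epsilon$. As usual in Reo, drains test the presence of data. They stop data from leaving their ports, as in the Sync2Drain example of [11]. Remark 1 treats the alternative in which they stop data from arriving.

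**Example 1.** Let $\pi$ consist of FIFOs from $A$ to $C$ and from $B$ to $C$. The only successor of $\{A0,B1\}$ is $\{A0C,B1C\}$. That flow has the two successors $\{C0\}$ and $\{C1\}$.

### 3.2 Formulae and Models

Formulae are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid[t,\pi]\varphi\mid[t,\pi^\star]\varphi .$$
We call $t$ the *label* of the modality. Taking boxes as primitive changes sizes only by a constant factor. The symbol $\prec$ of [11] may be read as inclusion or as equality of flows. All our results hold for either choice.

**Definition 3 (Models).** A *frame* is a nonempty set $S$ of states with a flow $\delta(u)$ for each $u\in S$. A *model* adds a valuation. State $u$ *carries* $t$ if $t\prec\delta(u)$.

A *run* of $(t,\pi)$ of length $k\ge1$ is a sequence $(u_0,t_0),\dots,(u_k,t_k)$ in which $t_0=t$, each $t_{i+1}\in f(t_i,\pi)$, and each $u_i$ carries $t_i$.

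- $R_{t,\pi}$ relates the first and last states of runs of length one. If $f(t,\pi)=\emptyset$, it is instead the identity.
- $R_{t,\pi^\star}$ relates each state to itself, and the first and last states of all runs.

Boxes quantify over these relations. A formula is *valid* if it is true at all states of all models.

In [11, Definition 8] the flow $t$ occurs free, and we take it to be the label of the modality. The identity clause is axiom (R) of [11], and the updating of the label along a run is axiom (It). If $\prec$ is equality, then from a state carrying $t$ the relation $R_{t,\pi^\star}$ agrees with the reflexive transitive closure of $\{(u,v):\delta(v)\in f(\delta(u),\pi)\}$. We make no claim about variants that ignore the label or fire a larger flow in its place.

As in [11], a frame need not contain a state for every flow. We omit the time function, to which no formula refers. We interpret all programs in every frame, which only makes more rules available.

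## 4 The Size of Axioms for Iteration

### 4.1 Axiomatic Systems

**Definition 4 (Rules).** A *rule* consists of finitely many premises and a conclusion. An *axiom* is a rule without premises. A rule is *sound* if, in every model where its premises are true at all states, so is its conclusion. Its *size* is its number of distinct subformulae, each modality being a single connective.

A *calculus* is any set of rules. Derivations use their instances under substitution of formulae for propositions. A calculus is *sound* if its rules are, and *complete* if it derives every valid formula. We write $\mathsf{SF}$ for the set of all sound rules in which $\star$ does not occur.

A schema with a side condition on flows and programs is a set of rules of bounded size. The condition need not be decidable. Modus ponens is sound, and so is the rule (Gen) that infers $[t,\pi^\star]q$ from $q$.

**Definition 5 (Iteration axioms).** Let $Y$ consist of $t$ and all flows reachable from it by firing $\pi$. Take distinct propositions $q$ and $p_y$ for $y\in Y$. Define
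$$\mathrm{It}(t,\pi):\quad [t,\pi^\star]q\leftrightarrow q\wedge[t,\pi]\bigwedge_{z\in f(t,\pi)}[z,\pi^\star]q,$$
$$\mathrm{Ind}(t,\pi):\quad p_t\wedge[t,\pi^\star]\bigwedge_{y\in Y}\Big(p_y\to q\wedge[y,\pi]\bigwedge_{z\in f(y,\pi)}p_z\Big)\to[t,\pi^\star]q .$$

**Theorem 1 (Relative completeness).** The calculus consisting of $\mathsf{SF}$, (Gen) and the axioms of Definition 5 is sound and complete. A valid formula needs these axioms only for the programs it iterates. For a program with $m$ channels, they have size $2^{O(m)}$.

*Proof.* Apart from $t$, the flows in $Y$ use at most $2m$ ports and $m$ buffers. Hence $|Y|\le1+27^m$, and the axioms have size $O(|Y|^2)$.

If $f(t,\pi)=\emptyset$, both sides of It are equivalent to $q$. Otherwise, every run of $(t,\pi)$ is a first step, possibly followed by a run of some $(z,\pi)$ with $z\in f(t,\pi)$. Conversely, suppose that $uR_{t,\pi}v$ and that such a run of $(z,\pi)$ starts at $v$. Then $v$ carries $z$, so prefixing $(u,t)$ gives a run. Thus It is valid.

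If the antecedent of Ind holds at $u_0$, then $q$ holds there. Along any run from $u_0$, induction on $i$ shows that $p_{t_i}$ and $q$ hold at $u_i$. Thus Ind is valid.

For completeness, put
$$U_y^0=q,\qquad U_y^{k+1}=q\wedge[y,\pi]\bigwedge_{z\in f(y,\pi)}U_z^k .$$
By the decomposition above, $U_y^k$ says that $q$ holds now and at the end of every run of $(y,\pi)$ of length at most $k$. If $t_i=t_j$ in a run, with $1\le i<j$, deleting entries $i,\dots,j-1$ leaves a run with the same end states. So for $K=|Y|$ the formula $\bigwedge_{y\in Y}(U_y^K\to U_y^{K+1})$ is valid, and it belongs to $\mathsf{SF}$.

Apply (Gen) to it and substitute $U_y^K$ for $p_y$ in Ind. This derives $U_t^K\to[t,\pi^\star]q$. In the other direction, It and the monotonicity of $[y,\pi]$ derive $[y,\pi^\star]q\to U_y^k$ by induction on $k$.

Hence $[t,\pi^\star]q\leftrightarrow U_t^K$ is derivable. By substitution and induction on formulae, every formula is provably equivalent to one without $\star$. If the former is valid, the latter is an axiom of $\mathsf{SF}$. ∎

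### 4.2 A Rigid Circuit

Fix $n\ge5$.

**Definition 6 (The circuit $\Pi_n$).** The program $\Pi=\Pi_n$ has ports $P_1,\dots,P_n,Q_1,Q_2,Z_1,Z_2$. Its $n+8$ channels are all FIFOs. They form the three rings
$$P_1\to P_2\to\dots\to P_n\to P_1,\qquad Q_1\to Q_2\to Q_1,\qquad Z_1\to Z_2\to Z_1,$$
together with a FIFO from each of $Z_1,Z_2$ to each of $P_1,Q_1$.

An *assignment* $a$ is a flow that gives a value $a(A)$ to each port of $\Pi$ and has no other items. Its only $\Pi$-successor is the *loaded flow*
$$\hat a=\{A\,a(A)\,B:\ \Pi\text{ has a FIFO from }A\text{ to }B\}.$$
The $\Pi$-successors of $\hat a$ are assignments, and there are at most four. In each of them, $P_{i+1}$ receives $a(P_i)$ for $i<n$, $Q_2$ receives $a(Q_1)$, and the values of $Z_1,Z_2$ are exchanged. If $a(Z_1)\ne a(Z_2)$, the new values of $P_1$ and $Q_1$ are arbitrary.

Assignments and loaded flows are called *full*. Let $W_0$ consist of the nonempty subsets of assignments and the nonempty proper subsets of loaded flows. Let $W$ be $W_0$ together with all loaded flows. Then $W$ is closed under nonempty subsets, its maximal members are the full flows, and $|W|=2^{O(n)}$.

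The next lemma says that a program able to produce one loaded flow must imitate $\Pi$.

**Lemma 1 (Rigidity).** Let $\rho$ be any program such that $f(y,\rho)$ contains a loaded flow for some $y\in W$. Then there is a set $C$ of assignments with the following properties.

1. For every assignment $a$, the set $f(a,\rho)\cap W$ is $\{\hat a\}$ if $a\in C$, and is empty otherwise.
2. Either $C$ contains all assignments, or some port has the same value throughout $C$.
3. $f(\hat a,\rho)=f(\hat a,\Pi)$ for every assignment $a$.

*Proof.* Let $\hat a_0\in f(y,\rho)$. An item $AdB$ is offered only by a FIFO from $A$ to $B$, and only when $Ad\in y$. Every port of $\Pi$ is the source of one of its FIFOs. Therefore $y=a_0$, $\Pi\subseteq\rho$, and all FIFOs of $\Pi$ are enabled at $a_0$.

Consider any other enabled channel whose source is a port of $\Pi$. If it made an offer, the successor would contain a port item or an additional buffer item. So it is a Filter that rejects the value of its source in $a_0$.

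Which channels are enabled depends only on which ports hold data, so it is the same at all assignments. Let $C$ consist of the assignments at which all these Filters reject. For $a\in C$, the only successor is $\hat a$. For $a\notin C$, every successor contains $\hat a$ and a port item, and so lies outside $W$. This proves (1).

If one of the Filters accepts some value, its source has the opposite value throughout $C$. Otherwise $C$ contains all assignments. This proves (2).

At a loaded flow no port holds data. Hence nothing is blocked, and exactly the FIFOs of $\Pi$ make offers. This proves (3). ∎

Call $\rho$ *faithful* if $\hat a\in f(a,\rho)$ for every assignment $a$.

### 4.3 Ladder Frames

We now select loaded flows forming a circular ladder. The $P$-ring records the position along it, and $Q_1$ records the side. The ladder is connected exactly when it has an odd number of twists.

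Let $L=2^{n-1}$. By [6], there is a cyclic binary word $(w_j)_{j\in\mathbb Z_L}$ in which every word of length $n-1$ occurs exactly once. The *position* of an assignment $a$, and of $\hat a$, is the unique $j$ with
$$(a(P_2),\dots,a(P_n))=(w_{j-1},\dots,w_{j-n+1}).$$
For bits $b,c$, let $a(j,b,c)$ be the assignment of position $j$ given by
$$P_i=w_{j-i+1},\quad Q_1=b,\quad Q_2=c,\quad Z_1=j\bmod2,\quad Z_2=(j+1)\bmod 2 .$$
Let $D$ be the set of assignments in which $Z_1$ holds the parity of the position and $Z_2$ holds the opposite bit.

**Definition 7 (Ladder frames).** Put $N=\lfloor L/(n+1)\rfloor$, and call the positions $j_i=i(n+1)$, for $0\le i<N$, *switches*. For $h\in\{0,1\}^N$, let $\tau_h(j_i)=1\oplus h_i$, and let $\tau_h(j)=1$ at all other positions. Define
$$X_h=\{\hat a(j,b,b\oplus\tau_h(j)):j\in\mathbb Z_L,\ b\in\{0,1\}\},\qquad S_h=W_0\cup X_h .$$
The frame $\mathcal F_h$ has state set $S_h$, with $\delta(u)=u$. We call $h$ *odd* or *even* according to its number of ones.

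**Lemma 2 (The ladder).**

1. The $\Pi$-successors of $x=\hat a(j,b,c)\in X_h$ have position $j+1$. Exactly one has its loaded flow in $X_h$, and that loaded flow is
$$\sigma_h(x)=\hat a(j+1,\ b\oplus\tau_h(j+1),\ b).$$
2. $\bigcup_{x\in X_h}f(x,\Pi)=D$.
3. The map $\sigma_h$ permutes $X_h$. It has one cycle if $h$ is odd, and two if $h$ is even.
4. No port has the same value in the assignments underlying all of $x,\sigma_h(x),\dots,\sigma_h^{n-1}(x)$.

*Proof.* The successors of $x$ are the four members of $D$ with position $j+1$ and $Q_2=b$. This gives (1) and (2).

After $L$ applications of $\sigma_h$, the position is restored and $\sum_j\tau_h(j)$ has been added to $Q_1$ modulo 2. Since $L$ is even, this sum has the parity of $h$. This gives (3).

For (4), each $P_i$ takes $n$ consecutive letters of $w$. These are not all equal, since otherwise a constant word of length $n-1$ would occur twice. The values of $Z_1$ and $Z_2$ alternate. From position $j$ to $j+1$, the value of $Q_1$ changes if $\tau_h(j+1)=1$, and that of $Q_2$ changes if $\tau_h(j)=1$. Finally, $\tau_h$ never vanishes at two consecutive positions. ∎

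For $t\in W$ and a program $\rho$, consider sequences $t=y_0,y_1,\dots,y_k$ with $k\ge1$ and $y_{i+1}\in f(y_i,\rho)$.

- Let $\mathrm{Reach}_h(t,\rho)$ be the set of last members of such sequences with $y_1,\dots,y_k\in S_h$.
- Let $E(t,\rho)$ be the set of last members of such sequences with $y_1,\dots,y_{k-1}\in W_0$ and $y_k\in W$.

The set $E=E(t,\rho)$ does not depend on $h$. Splitting a sequence at its first $y_i\in X_h$ with $i\ge1$ gives
$$\mathrm{Reach}_h(t,\rho)=(E\cap W_0)\cup T_h(t,\rho),$$
where $T_h(t,\rho)$ consists of the flows reachable from $E\cap X_h$ by zero or more $\rho$-steps within $S_h$.

If $E$ contains no loaded flow, then $T_h(t,\rho)$ is empty. Otherwise Lemma 1 applies, and with Lemma 2 it gives the following description.

> **(†)** $T_h(t,\rho)$ consists of the flows $\sigma_h^r(x)$ and their $\Pi$-successors, where $x\in E\cap X_h$, $r\ge0$, and the assignments underlying $\sigma_h(x),\dots,\sigma_h^r(x)$ all lie in $C$.

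In particular, $T_h(t,\rho)\subseteq X_h\cup D$.

Since $S_h$ is closed under nonempty subsets, a flow is carried by some state of $\mathcal F_h$ exactly when it belongs to $S_h$. Call a modality $\mu$ with label $t$ and program $\rho$ *reflexive* if it is starred or $f(t,\rho)=\emptyset$. Its relation in $\mathcal F_h$ then has the form
$$uR_\mu v\iff(\mu\text{ is reflexive and }u=v)\ \text{ or }\ (t\prec u\text{ and }v\in O).\tag{1}$$
If $t\notin W$, we take the *target set* $O$ to be empty. Otherwise, $O$ is the set of states carrying a member of $f(t,\rho)$ when $\mu$ is unstarred, and a member of $\mathrm{Reach}_h(t,\rho)$ when $\mu$ is starred.

We next alter iteration so that faithful programs behave as if the ladder were connected.

**Definition 8 (Nonstandard frames).** Call $(t,\rho^\star)$ *critical* if $t\in W$ and $\rho$ is faithful. The Kripke frame $\mathcal G_h$ has the states and relations of $\mathcal F_h$, with one change. For each critical modality such that $E(t,\rho)$ meets $X_h$, replace $T_h(t,\rho)$ by $X_h\cup D$ when forming the target set in (1). Write $O_h(\mu)$ for the target set of $\mu$ in $\mathcal G_h$.

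A rule *holds* in a Kripke frame if every valuation that makes its premises true everywhere makes its conclusion true everywhere. Otherwise it *fails*. Put $t_n=a(1,0,1)$.

**Lemma 3 (Parity).** If $h$ is odd, then $\mathcal G_h$ and $\mathcal F_h$ have the same relations. If $h$ is even, then $\mathrm{Ind}(t_n,\Pi)$ fails in $\mathcal G_h$.

*Proof.* Let $h$ be odd and consider a modality changed in Definition 8. Its set $C$ contains all assignments. By (†) and Lemma 2, $T_h(t,\rho)$ already equals $X_h\cup D$.

Let $h$ be even. Position 1 is not a switch, so $\hat t_n\in X_h$. The set $\mathrm{Reach}_h(t_n,\Pi)$ consists of the cycle of $\hat t_n$ and some assignments. Choose $v$ on the other cycle. The modality $(t_n,\Pi^\star)$ relates the state $t_n$ to $v$ in $\mathcal G_h$, but not in $\mathcal F_h$.

Make $q$ false exactly at $v$. Make each $p_y$ true exactly where $[y,\Pi^\star]q$ is true in $\mathcal F_h$. Then $p_{t_n}$ is true at $t_n$. By the validity of It, the conjunction over $Y$ in Ind is true throughout $\mathcal F_h$. It contains no star, so it is also true throughout $\mathcal G_h$. Thus, at $t_n$ in $\mathcal G_h$, the antecedent of Ind is true and its consequent is false. ∎

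### 4.4 Incompleteness

It remains to find an even $h$ for which every small sound rule holds in $\mathcal G_h$.

Partition $W$ into $N$ *zones*. A full flow of position $j$, with $0\le j<L$, is in zone $i$ if $j_i$ is the largest switch not exceeding $j$. All other members of $W$ are in zone 0.

**Lemma 4 (Locality).** Let $v$ be in zone $i$, and let $g,h\in\{0,1\}^N$ satisfy $g_i=h_i$.

1. $v\in S_g$ if and only if $v\in S_h$.
2. Let $\mu$ be a modality. If it is critical, assume that its set $E$ meets both $X_g$ and $X_h$, or neither. Then $v\in O_g(\mu)$ if and only if $v\in O_h(\mu)$.

*Proof.* Suppose $v$ is full, with position $j$. Cyclically consecutive switches are at least $n+1$ apart. So the only switch that can occur among $j-n,\dots,j$ is $j_i$, and $\tau_g$ and $\tau_h$ agree at these positions.

This proves (1) for full flows, and all other flows in $W$ belong to both state sets. Statement (2) follows at once if $\mu$ is unstarred or its label is outside $W$.

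Let $\mu=(t,\rho^\star)$ with $t\in W$, and let $v$ belong to both state sets. Whether $v$ carries a member of $E\cap W_0$ is independent of $g$ and $h$. The remaining flows that define the target set are full. Since full flows are maximal in $W$, the state $v$ carries one of them only if it equals it.

If $\rho$ is faithful, our assumption says that these remaining sets are either both empty, or are $X_g\cup D$ and $X_h\cup D$. The claim follows from (1).

Suppose $\rho$ is not faithful and $v\in T_h(t,\rho)$. By Lemma 1, some port is constant on $C$. By Lemma 2(4), we have $r\le n-1$ in (†). So $v$ is reached from $E\cap X_h$ by a sequence with at most $n$ loaded flows. They have consecutive positions ending at $j$ or $j-1$. All these positions lie among $j-n,\dots,j$, so the same sequence lies in $S_g$. Hence $v\in T_g(t,\rho)$. The converse is symmetric. ∎

**Lemma 5 (Gluing).** A sound rule of size at most $s$ fails in $\mathcal G_h$ for at most $(|W|+1)^{2s+1}$ even $h$.

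*Proof.* For each even $h$ at which the rule fails, fix a valuation $V_h$ witnessing this. Form a *record* with the following entries:

- (a) a state at which the conclusion is false;
- (b) for each subformula $[\mu]\varphi$, a state in $O_h(\mu)$ at which $\varphi$ is false, or "none" if there is none;
- (c) for each critical modality $(t,\rho^\star)$ of the rule, a member of $E(t,\rho)\cap X_h$, or "none" if there is none.

There are at most $(|W|+1)^{2s+1}$ records. It suffices to show that distinct even $h,h'$ cannot have the same one.

Suppose they do, and choose $i$ with $h_i\ne h'_i$. Let $g$ be $h$ with bit $i$ changed, so that $g$ is odd. Define the *origin* $o(v)$ of $v\in W$ to be $h'$ if $v$ is in zone $i$, and $h$ otherwise. By Lemma 4(1), $v\in S_g$ if and only if $v\in S_{o(v)}$. In particular,
$$X_h\cap X_{h'}\subseteq X_g\subseteq X_h\cup X_{h'} .$$
The common entries (c) now show that, for each critical modality of the rule, $E$ meets all three of $X_h,X_{h'},X_g$ or none of them. By Lemma 4(2), for every modality $\mu$ of the rule and every $v\in W$,
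$$v\in O_g(\mu)\iff v\in O_{o(v)}(\mu).\tag{2}$$

Define a valuation $V$ on $S_g$ by giving each $v$ the propositions it has under $V_{o(v)}$. We claim that every subformula of the rule has the same truth value at $v$ in $(\mathcal G_g,V)$ as in $(\mathcal G_{o(v)},V_{o(v)})$.

The proof is by induction, and only the case $[\mu]\varphi$ needs an argument. If its entry (b) names a state $z$, then $z$ lies in the target set and falsifies $\varphi$ in both original models. By (2) and the induction hypothesis, it does so in $(\mathcal G_g,V)$ as well. If the entry is "none", no state of $O_g(\mu)$ falsifies $\varphi$, since such a state would also be a counterexample in the model of its origin.

So the three models agree on whether $\varphi$ is false somewhere in the target set. By (1), the truth of $[\mu]\varphi$ at $v$ is determined by this fact, by whether $v$ carries the label, and by the truth of $\varphi$ at $v$. This proves the claim.

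The premises are therefore true throughout $(\mathcal G_g,V)$. The state in entry (a) belongs to $S_g$ and falsifies the conclusion. Since $g$ is odd, $(\mathcal G_g,V)$ is a ReLo model by Lemma 3. This contradicts soundness. ∎

Call two modalities *equivalent* if they have the same relation in every $\mathcal G_h$.

**Lemma 6 (Counting modalities).** There are $2^{O(n^2)}$ equivalence classes of modalities.

*Proof.* A modality with label outside $W$ denotes the identity in every $\mathcal G_h$, or the empty relation in every $\mathcal G_h$. The class of any other modality is determined by its label, by whether it is starred, by whether it is reflexive, and by the relation
$$\{(y,z)\in W^2:z\in f(y,\rho)\}\tag{3}$$
of its program $\rho$. It suffices to count these relations.

Call ports outside $\Pi$ *foreign*. Describe each channel of $\rho$ by its kind and its two ends, using one common symbol for all foreign ports. There are at most $2^{13(n+5)^2}$ sets of descriptions, and we show that this set determines (3).

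In a flow $y\in W$, foreign ports and buffers with a foreign end are empty. So the descriptions determine which ports of $\Pi$ are blocked, and channels with a foreign source make no offer.

For the successor to lie in $W$, no channel may make an offer to a foreign port or to a buffer with a foreign end. This forces each enabled LossySync with an occupied source and a foreign sink to offer its datum back to its source. Every other channel with a foreign sink must make no offer. Whether this happens, and which offers the remaining channels can make, depends only on $y$ and the descriptions. ∎

**Theorem 2 (Exponential lower bound).** There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. The formula $\mathrm{Ind}(t_n,\Pi_n)$ is valid and has size $O(2^n)$. It is not derivable from $\mathsf{SF}$ together with all sound rules of size at most $\gamma2^n/n^3$, whatever programs these rules mention.

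*Proof.* Validity was shown in Theorem 1. The flows reachable from $t_n$ are full, so there are at most $2^{n+5}$ of them. Each has at most four successors, which gives the size bound.

Let $1\le s\le2^n$. A rule of size at most $s$ can be described by listing its subformulae and marking its premises and conclusion. Each entry is $\top$, a new proposition, or a connective or modality applied to earlier entries. By Lemma 6, there are $2^{O(sn^2)}$ such descriptions up to renaming of propositions and equivalence of modalities. Rules with the same description hold in the same frames $\mathcal G_h$.

Apply Lemma 5 to one sound rule for each description that has one. Since $|W|=2^{O(n)}$, there is an absolute constant $\kappa\ge1$ such that, for all but at most $2^{\kappa sn^2}$ even $h$, every sound rule of size at most $s$ holds in $\mathcal G_h$.

There are $2^{N-1}$ even $h$, and $N-1\ge2^n/(4n)$ for large $n$. Take $\gamma=1/(8\kappa)$ and $s=\lfloor\gamma2^n/n^3\rfloor$. Then $\kappa sn^2<N-1$. So there is an even $h$ such that every sound rule of size at most $s$ holds in $\mathcal G_h$.

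The rules of $\mathsf{SF}$ also hold in $\mathcal G_h$, because its unstarred relations are those of the ReLo frame $\mathcal F_h$. A rule that holds in a Kripke frame continues to hold after substitution. Hence every derivable formula is true throughout $\mathcal G_h$ under every valuation. By Lemma 3, $\mathrm{Ind}(t_n,\Pi_n)$ is not. ∎

**Corollary 1 (No finite schematic axiomatization).** For the models of Definition 3, no sound calculus with rules of bounded size is complete. In particular, no finite list of axiom and rule schemata, with arbitrary side conditions on flows and programs, is sound and complete.

**Corollary 2 (Optimal size).** Let $s(m)$ be the least $s$ such that $\mathsf{SF}$ and the sound rules of size at most $s$ derive every valid formula whose programs each have at most $m$ channels. Then $s(m)=2^{\Theta(m)}$.

*Proof of both.* Corollary 1 follows from Theorem 2 by taking $n$ large. Corollary 2 follows from Theorem 1 and from Theorem 2 with $n=m-8$. ∎

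Corollary 1 applies to the system of [11, Definition 11] when each side condition selects a single flow. So that system is not both sound and complete for the class of all models in Definition 3. The relevant step is in [11, Lemma 9], where one flow is assigned to a disjunction over all reachable atoms. If the induction axiom of [11] is instead read as a conjunction over all reachable flows, it has exponential size. Theorem 2 shows that no other choice of sound rules avoids this growth.

**Remark 1 (The other reading of drains).** One phrase in [11] suggests that a drain disables channels ending in a blocked port. Under that reading, only Lemma 6 needs to change. Up to renaming of foreign ports, there are $2^{O(n2^{n/2})}$ programs with at most $2^{n/2}$ channels. Using this count in Theorem 2 gives the lower bound $\Omega(2^{n/2}/n^2)$ for rules restricted to such programs. So the written length of some rule must still be exponential.

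## 5 Conclusions and Further Work

ReLo keeps circuits in its syntax so that one need not translate them into automata. We have shown that, when labels are fired and updated as in Definition 3, the state space returns in the axioms for iteration. Over the iteration-free rules, the optimal rule size for circuits with $m$ channels is $2^{\Theta(m)}$. For the induction axiom of $\Pi_n$, the bounds differ by a factor of $O(n^3)$.

Our rigidity argument uses FIFOs, and we do not know whether the validities about buffer-free circuits follow from rules of bounded size. The theorem does not cover rules with freshness conditions on propositions, or cyclic proof systems with a global soundness condition, such as that of Docherty and Rowe for PDL [7]. These are natural candidates for a finitely presented calculus for ReLo. It would also be interesting to know whether a similar bound holds for dynamic logics labelled by Petri net markings [5].
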